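# The law of the iterated logarithm for density estimators with rough kernels and narrow windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a kernel density estimator at a point where the density is continuous and positive. The windows $b_n$ decrease, $nb_n^d$ increases, and the kernel $K$ is bounded and compactly supported. No entropy or bracketing condition is imposed. If $K$ is Hölder continuous in $L_1$ with some exponent $\beta>0$, the Gaussian law of the iterated logarithm holds whenever $nb_n^d/\log\log n\nearrow\infty$. In the Poisson range $\log\log n/(nb_n^d)\to a$, the classical law holds for $\beta=1$. For $\beta<1$, an endpoint of the limit set can move by $a\,\mathrm{osc}(K)/\log(1/(1-\beta))$, and by no more. These are cases of a bound for $L_1$ moduli $\omega(s)^{1-o(1)}$, where $\omega(s)$ decays faster than every power of $1/\log(1/s)$. The effect of roughness is governed by the number of iterations of $s\mapsto s/\omega(s)$ needed to pass from $1/n$ to $1$. For windows in the Gaussian range that decrease at least polynomially, this gives necessary and sufficient conditions for all kernels with such a modulus to obey the law of the iterated logarithm, and for all of them to be strongly consistent.

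**Keywords:** Law of the iterated logarithm, kernel density estimator, local empirical process, modulus of continuity.

**AMS subject classification:** 60F15, 62G07.

## 1. Introduction

Let $\{X_j\}$ be i.i.d. random vectors in $\mathbb R^d$ whose density is continuous at $x_0$, with value $f_0>0$. By a *kernel* we mean a bounded Borel function $K$ with bounded support. Given windows $b_n$, put
$$S_n(K):=\sum_{j=1}^nK(b_n^{-1}(x_0-X_j)),\qquad Z_n(K):=S_n(K)-E[S_n(K)],$$
$$N_n:=nb_n^d,\qquad L_n:=\log\log n,\qquad r_n:=(2N_nL_n)^{1/2}.$$
The density estimator is $S_n(K)/N_n$. For regular kernels, its law of the iterated logarithm (L.I.L.) takes two forms. If $N_n/L_n\nearrow\infty$, the limit set of $Z_n(K)/r_n$ is $[-\sigma(K),\sigma(K)]$, where $\sigma^2(K):=f_0\int K^2$. If $L_n/N_n\to a\in(0,\infty)$, the limit set of $S_n(K)/N_n$ is an interval determined by Poisson large deviations. See Hall (1981) and Deheuvels and Mason (1994) for the first form, Deheuvels and Mason (1991, 1995) for the second, and Arcones (1997) for both.

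Although these laws concern one function, the versions known to us which cover narrow windows require control of the empirical process over all the dilates $K(u^{-1}\cdot)$, $1-\delta\le u\le1$. Arcones (1997) assumes this directly in his Theorems 4.1, 5.3 and 5.4. He obtains it from VC or bracketing conditions in his Theorems 4.5 and 4.6. Einmahl and Mason (1997) and Dony and Einmahl (2009) use uniform entropy conditions. For the related law which is uniform in $x_0$, Mason (2004, Remark 2) raises the question of weakening such conditions.

We ask what happens when this control is absent, and all that is known about $K$ is a bound on
$$\omega_K(s):=\sup_{0\le t\le s}\int|K(e^tx)-K(x)|\,dx .$$
Call $\omega:(0,1]\to(0,1/2]$ a *modulus* if $\omega$ is non-decreasing, $\omega(s)/s$ is non-increasing, and
$$\omega(s)=O((\log(1/s))^{-q})\quad\text{as }s\to0,\text{ for each }q>0.\tag{1.1}$$
Let $\Lambda_\omega$ be the space of kernels with $\omega_K(s)=O(\omega(s)^\theta)$ for each $\theta<1$. It contains the Lipschitz kernels and the indicators of balls. If $\omega(s)/s\to\infty$, it also contains kernels whose dilates are not even a Glivenko–Cantelli class (Remark 3.5). The answer is expressed through
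$$\nu_n:=\text{the least number of iterations of } s\mapsto s/\omega(s)\text{ taking }1/n\text{ into }[1,\infty).\tag{1.2}$$
For $\omega(s)=s^\beta/2$, $0<\beta\le1$, we have
$$\nu_n=\kappa(\beta)L_n+O(1),\qquad \kappa(\beta):=\frac1{\log(1/(1-\beta))},\quad\kappa(1):=0.\tag{1.3}$$

Throughout, $b_n$ decreases and $N_n$ increases. For sharpness and necessity we also assume that $n^cb_n$ decreases for some $c>0$.

Section 2 contains the upper bound. We compare $S_n(K)$ with a sum with rounded windows, which obeys the classical laws. Apart from a bounded total error, the two sums differ in at most $(1+o(1))\nu_n+o(L_n)$ terms.

Section 3 gives open sets whose indicators attain this bound, as long as the window contains enough observations outside the set. One example is the set of numbers which violate a Diophantine condition.

Section 4 treats the Gaussian range $N_n/L_n\nearrow\infty$. All kernels in $\Lambda_\omega$ obey the L.I.L. if and only if $\nu_n=o(r_n)$. All are strongly consistent if and only if $\nu_n=o(N_n)$. By (1.3), any positive Hölder exponent in $L_1$ suffices throughout this range.

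Section 5 treats the Poisson range, where (1.3) is of the same order as $N_n$. There the classical limit set can be enlarged, and $\kappa(\beta)$ gives the sharp constant.

Unbounded kernels, and moduli which violate (1.1), are not considered. We write $\lambda$ for Lebesgue measure, $K^t(x):=K(e^tx)$, and $\mathrm{osc}(K):=\sup K-\inf K$. A set is identified with its indicator, as in $S_n(A)$. A sequence *has limit set* $J$ if, with probability one, it is bounded and its set of limit points is $J$. The letter $C$ denotes constants which may change from line to line.

## 2. An upper bound on the effect of roughness

The following assumptions are in force in the rest of the paper.

SET-UP. $X_1$ has a density in a neighborhood of $x_0$ which is continuous at $x_0$, with value $f_0>0$. The function $\omega$ is a modulus. For large $n$, $b_n\searrow0$ and $N_n$ is non-decreasing. One of the following holds:

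(G) $N_n/L_n\nearrow\infty$;

(P) $L_n/N_n\to a\in(0,\infty)$.

Where it is stated, we also assume:

(D) for some $c>0$, the sequence $n^cb_n$ is eventually non-increasing.

Under (P), let $h(z):=z\log z-z+1$ and
$$\Gamma:=\Big\{\alpha\ge0:\int h(\alpha(x)/f_0)\,dx\le a/f_0\Big\},\qquad M(K,a):=\sup_{\alpha\in\Gamma}\int K\alpha .$$
We need the classical laws only for Lipschitz kernels.

THEOREM 2.1 (Arcones, 1997, Theorem 4.6 and Lemma 5.5). *Let $K,K_1,\dots,K_m$ be Lipschitz kernels.*

*(i) Under (G), $Z_n(K)/r_n$ has limit set $[-\sigma(K),\sigma(K)]$.*

*(ii) Under (P), $(S_n(K_i)/N_n)_{i\le m}$ has limit set $\{(\int K_i\alpha)_{i\le m}:\alpha\in\Gamma\}$.*

We also use the following form of Talagrand's concentration inequality.

THEOREM 2.2 (Bousquet, 2002; see Boucheron, Lugosi and Massart, 2013, Theorem 12.5). *Let $\xi_1,\dots,\xi_n$ be i.i.d. and let $\mathcal G$ be a finite class of functions with $|g|\le1$ and $Eg(\xi_1)=0$. Put $D=\max_{g\in\mathcal G}|\sum_jg(\xi_j)|$ and $v=2ED+n\max_{g\in\mathcal G}Eg^2(\xi_1)$. Then*
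$$Ee^{u(D-ED)}\le\exp(v(e^u-1-u)),\qquad u\ge0 .$$

We work in the blocks $2^{k-1}<n\le2^k$. Omitting the index $k$, set
$$b:=b_{2^{k-1}},\quad \xi_j:=b^{-1}(x_0-X_j),\quad N:=2^kb^d,\quad L:=\log k,\quad r:=(NL)^{1/2},\quad p:=\lceil N^{1/4}\rceil .$$
For $n$ in the block, $N/2\le N_n\le N$, $L_n\sim L$, and $t_n:=\log(b/b_n)\in[0,1)$. Also $p\to\infty$ and $L=O(N)$.

Fix a ball centered at $0$ which contains the supports of the kernels under discussion. For large $k$, and all $g\ge0$ vanishing outside this ball,
$$2^kE[g(\xi_1)]\le2f_0N\int g .\tag{2.1}$$
Since $L=O(N)$, the Chernoff bound and the Borel–Cantelli lemma give
$$\#\{j\le2^k:\xi_j\text{ lies in the ball}\}=O(N)\quad\text{a.s.}\tag{2.2}$$
Note also that $\int|K^t-K^{t'}|\le\omega_K(|t-t'|)$ for $t,t'\ge0$.

Let $\pi_it:=2^{-i}\lfloor2^it\rfloor$ and $T_p:=\pi_p[0,1)$. We have $S_n(K)=\sum_{j\le n}K^{t_n}(\xi_j)$. The sums with rounded windows are
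$$\tilde S_n(K):=\sum_{j=1}^nK^{\pi_pt_n}(\xi_j),\qquad\tilde Z_n(K):=\tilde S_n(K)-E[\tilde S_n(K)] .$$
For $K\in\Lambda_\omega$, (1.1) and $N\le p^4$ give
$$|E[S_n(K)]-E[\tilde S_n(K)]|\le2f_0N\omega_K(2^{-p})\to0 .\tag{2.3}$$

PROPOSITION 2.3. *Theorem 2.1 holds for all kernels in $\Lambda_\omega$ when $S_n$ and $Z_n$ are replaced by $\tilde S_n$ and $\tilde Z_n$.*

PROOF. We may assume $|K|\le1/4$. Given $\eta>0$, we show that there is an $\epsilon>0$ with the following property: for every Lipschitz kernel $H$ with $|H|\le1/4$ and $\int|K-H|\le\epsilon$,
$$\limsup_{n\to\infty}|\tilde Z_n(K)-Z_n(H)|/r_n\le\eta\quad\text{a.s.}\tag{2.4}$$

Let $R:=K-H\in\Lambda_\omega$ and
$$D_n:=\max_{t\in T_p}\Big|\sum_{j\le n}(R^t(\xi_j)-E[R^t(\xi_j)])\Big| .$$
For $t\in T_p$, write $R^t=R+\sum_{i=1}^p(R^{\pi_it}-R^{\pi_{i-1}t})$. At level $i$ there are at most $2^i$ increments. They are bounded by $1$, and their sums over $j\le2^k$ have variance at most $2f_0N\omega_R(2^{-i})$. The maximal inequality that follows from Bernstein's inequality gives
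$$ED_{2^k}\le CN^{1/2}+C\sum_{i=1}^p\big((iN\omega_R(2^{-i}))^{1/2}+i\big)=O(N^{1/2}),$$
by (1.1) and the choice of $p$. So, for large $k$, Theorem 2.2 applies to $D_{2^k}$ with $v\le2f_0\epsilon N$.

Take $u=3L/(\eta r)$. It is bounded by a constant $u_0$ which does not depend on $\epsilon$. Since $D_n$ is a submartingale, Doob's inequality yields
$$\Pr\{\max_{n\le2^k}D_n\ge ED_{2^k}+\eta r\}\le\exp(-3L+18f_0\epsilon e^{u_0}\eta^{-2}L)\le k^{-2}$$
if $\epsilon$ is small. Moreover, $\tilde Z_n(H)-Z_n(H)=O(N2^{-p})\to0$ a.s., by (2.2). As $N^{1/2}=o(r)$ and $r\le(1+o(1))r_n$, (2.4) follows.

Now let $H\to K$ in $L_1$, with supports in a fixed ball. Then $\sigma(H)\to\sigma(K)$, which proves (i).

Under (P), $r_n=O(N_n)$ and $E[\tilde S_n(K)]/N_n\to f_0\int K$. The inequality $zy\le h(z)+e^y-1$ gives, for each $u>0$,
$$\sup_{\alpha\in\Gamma}\int|K-H|\alpha\le u^{-1}\Big(a+f_0\int(e^{u|K-H|}-1)\Big).$$
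So the left side tends to $0$. Applying this and (2.4) to each $K_i$, we find that the limit set is the closure of the set in (ii). That set is closed, since the restrictions of $\Gamma$ to a ball form a closed, convex, uniformly integrable, and hence weakly compact, subset of $L_1$. $\square$

It remains to estimate $S_n-\tilde S_n$. Put $\psi(w):=-\log_2\omega(2^{-w})$ for $w\ge0$, $\psi(w):=\psi(0)$ for $w<0$, and $\Phi(w):=w-\psi(w)$. Both $\psi$ and $\Phi$ are non-decreasing, so both are 1-Lipschitz. Also $\psi\ge1$, and $\psi(w)/\log w\to\infty$ by (1.1).

Let $\nu(T):=\min\{m\ge0:\Phi^m(T)\le0\}$, where $\Phi^m$ is the $m$-th iterate. Then $\nu$ is non-decreasing, $\nu(T+1)\le\nu(T)+1$, and $\nu_n=\nu(\log_2n)$. If $\omega(s)=s^\beta/2$, then $\Phi(w)+1/\beta=(1-\beta)(w+1/\beta)$ for $w\ge0$, which proves (1.3).

The next lemma shows that $\nu$ is stable when the steps are slightly shortened.

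LEMMA 2.4. *For each $\eta>0$ there are $\epsilon>0$ and $C<\infty$ with the following property. If $T\ge2$, $T\ge w_0>\dots>w_m>0$ and $w_j-w_{j+1}\ge(1-\epsilon)\psi(w_j)$ for each $j<m$, then*
$$m\le(1+\eta)\nu(T)+\eta\log T+C .$$

PROOF. Fix an integer $q\ge1/\eta$ and let $\epsilon<1/(2q)$. We have $w_{j+1}\le\Phi(w_j)+\epsilon\psi(w_j)$. Since $\Phi$ is non-decreasing and 1-Lipschitz, and $\psi(w_j)$ is non-increasing in $j$, induction gives
$$w_{j+q}\le\Phi^q(w_j)+q\epsilon\psi(w_j).$$
Divide the sequence into runs of $q+1$ steps, leaving at most $q$ steps over. Call the run from $w_j$ to $w_{j+q+1}$ *flat* if $\psi(w_{j+q})\ge2q\epsilon\psi(w_j)$. For a flat run,
$$0<w_{j+q+1}\le w_{j+q}-\tfrac12\psi(w_{j+q})\le\Phi^q(w_j),$$
so $\nu(w_{j+q+1})\le\nu(w_j)-q$. Hence there are at most $\nu(T)/q$ flat runs.

Every other run multiplies $\psi$ by a factor smaller than $2q\epsilon$. Since $1\le\psi(w_j)\le\psi(0)+T$, we obtain
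$$m\le(q+1)\Big(\frac{\nu(T)}q+\frac{\log(\psi(0)+T)}{\log(1/(2q\epsilon))}\Big)+q .$$
It suffices to take $\epsilon$ small. $\square$

The following is the main result of this section. We stop the chain of each observation at its first large increment, an idea taken from chaining with brackets (Ossiander, 1987). No brackets are available here, so we count the stopped observations instead. The sharp constant comes from bounding their cumulative cost at all levels simultaneously.

THEOREM 2.5. *Let $K\in\Lambda_\omega$ and $\eta>0$. With probability one, for all large $n$,*
$$|S_n(K)-\tilde S_n(K)|\le(1+\eta)\,\mathrm{osc}(K)\,\nu_n+\eta L_n .$$

PROOF. Choose $\epsilon>0$ so that Lemma 2.4 holds with $2\epsilon$. For $t\in[0,1)$ define
$$\ell(t,x):=\min\{i>p:|K^{\pi_it}(x)-K^{\pi_{i-1}t}(x)|>N^{-1}i^{-2}\},$$
with $\min\emptyset=\infty$. By Markov's inequality and (2.1), for large $k$ and all $i>p$,
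$$2^k\Pr\{\ell(t,\xi_1)=i\}\le2f_0N^2i^2\omega_K(2^{-i})\le i^{-2}2^{-(1-\epsilon)\psi(i)} .\tag{2.5}$$
The last step uses $N\le i^4$, $\omega_K(2^{-i})\le C2^{-(1-\epsilon/2)\psi(i)}$ and $\psi(i)/\log i\to\infty$. Put
$$Q_i(t):=(1-\epsilon)\sum_{j\le2^k:\ \ell(t,\xi_j)\le i}\psi(\ell(t,\xi_j)),\qquad Q_\infty(t):=\sup_iQ_i(t).$$
By independence and (2.5),
$$E[2^{Q_\infty(t)}]\le\exp\Big(\sum_{i>p}i^{-2}\Big)\le e .$$
The variable $Q_i(t)$ depends on $t$ only through $\pi_it$, which takes $2^i$ values. There are fewer than $2^k$ values $t_n$ in the block. So, outside an event of probability at most $2ek^{-2}$,
$$\begin{aligned}Q_i(t)&\le i+2\log_2i+2\log_2k&&\text{for all }i>p,\ t\in[0,1),\\ Q_\infty(t_n)&\le k+2\log_2k&&\text{for all }n\text{ in the block.}\end{aligned}\tag{2.6}$$
With probability one, (2.6) holds for all large $k$.

Fix $n$ in such a block. Let $\ell_1\le\dots\le\ell_m$ be the finite values among $\ell(t_n,\xi_j)$, $j\le2^k$, listed with multiplicity. Put
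$$w_i:=(1-\epsilon)(\psi(\ell_1)+\dots+\psi(\ell_i))-2\log_2k .$$
By (2.6), $w_i\le k$ and $w_i\le\ell_i+2\log_2\ell_i$. Hence, for large $k$,
$$\psi(w_i)\le\psi(\ell_i)+2\log_2\ell_i\le(1+\epsilon)\psi(\ell_i),$$
and so $w_i-w_{i-1}\ge(1-2\epsilon)\psi(w_i)$. At most $2\log_2k/((1-\epsilon)\psi(p))=o(L)$ of the numbers $w_1,\dots,w_m$ are non-positive. Lemma 2.4 applies to the others, taken in reverse order. Thus
$$m\le(1+\eta)\nu(k)+\eta L+o(L).$$
Each of these $m$ observations contributes at most $\mathrm{osc}(K)$ to $|S_n(K)-\tilde S_n(K)|$.

Since $\sum_i\omega_K(2^{-i})<\infty$, we have $K^{\pi_it_n}\to K^{t_n}$ almost everywhere as $i\to\infty$. So the convergence holds a.s. at every $\xi_j$. If $\ell(t_n,\xi_j)=\infty$, it follows that
$$|K^{t_n}(\xi_j)-K^{\pi_pt_n}(\xi_j)|\le N^{-1}.$$
By (2.2), such observations contribute $O(1)$ in total. Since $\nu(k)\le\nu_n+1$ and $\eta$ is arbitrary, the theorem follows. $\square$

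## 3. Kernels which attain the bound

Let $B=\{|x|<\rho\}$ and let $A\subset B$ be open. Put
$$\partial_sA:=\{x\in A:e^tx\notin A\text{ for some }0\le t\le s\}.$$
This set is relatively closed in $A$, and $\lambda(\partial_sB)=O(s)$. For $0\le t\le s$ we have $A\setminus e^{-t}A\subset\partial_sA$ and $\lambda(e^{-t}A)\le\lambda(A)$. Hence $\omega_A(s)\le2\lambda(\partial_sA)$.

Given a decreasing sequence $0<\delta_m\le2^{-m}$, let $m(n):=\max\{m:\delta_m>1/n\}$. Let $F_m$ be the set of $x\in B$ for which $\{u\in(0,\delta_m):e^ux\in A\}$ contains no closed interval of length $\delta_{m+1}$. It is relatively closed in $B$.

DEFINITION 3.1. The open set $A\subset B$ is *$\omega$-extremal* if:

(i) $\lambda(\partial_sA)=O(\omega(s)^\theta)$ for each $\theta<1$;

(ii) for each $\eta>0$ there is a sequence $\{\delta_m\}$ as above with $\lambda(F_m)=o(m^{-8})$ and $m(n)\ge(1-\eta)\nu_n-O(1)$.

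Condition (i) implies $A\in\Lambda_\omega$. Condition (ii) allows observations to be moved into $A$ one at a time, by ever smaller changes of the window.

THEOREM 3.2. *Assume (D). Let $A$ be $\omega$-extremal, let $\mu_n:=E[S_n(A)]$ and let $0<\eta<1$. With probability one,*
$$S_n(A)\ge\tilde S_n(A)-o(r_n),\tag{3.1}$$
*and for every large $n$ there is an $n'\ge n$ such that $n'/n\to1$, $\mu_{n'}-E[\tilde S_n(A)]\to0$ and*
$$S_{n'}(A)\ge\tilde S_n(A)+\min\{(1-\eta)\nu_n,\ \tilde S_n(B\setminus A)\}-o(r_n).\tag{3.2}$$

PROOF. Fix $k$ and $t\in T_p$, and let $s:=2^{1-p}$. We examine $j=1,\dots,2^k$ in turn, keeping a current interval $(v,v+\delta_m)\subset(t,t+s)$. Initially $v=t+2^{-p}$ and $m=p$.

Suppose that $e^t\xi_j\in B\setminus A$ and $e^v\xi_j\in B\setminus F_m$. Then we call $j$ *captured*. We replace the current interval by a subinterval $(v',v'+\delta_{m+1})$ such that $e^u\xi_j\in A$ for all $u$ in it, and we increase $m$ by one. To make this measurable, take for $v'$ the first suitable number in a fixed enumeration of the rationals. If $j$ is not captured, the interval is unchanged.

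Call $j$ *lost* if $e^t\xi_j\in\partial_sA\cup\partial_sB$ or $e^v\xi_j\in F_m$, where $(v,m)$ are the values before step $j$. Every $j$ with $e^t\xi_j\in B\setminus A$ is captured or lost. The pair $(v,m)$ is determined by $\xi_1,\dots,\xi_{j-1}$. So, by (2.1), the conditional probability that $j$ is lost is at most
$$2^{1-k}f_0N\Big(\lambda(\partial_sA)+\lambda(\partial_sB)+\sup_{m\ge p}\lambda(F_m)\Big)\le2^{-k}N^{-1}$$
for large $k$, since $N^2\le p^8$. The probability that at least $y$ indices are lost is therefore at most
$$\binom{2^k}y(2^kN)^{-y}\le N^{-y}.$$
Take $y:=\lceil(p+2\log_2k)/\log_2N\rceil=o(r)$. A union bound over $T_p$ and the Borel–Cantelli lemma show that, with probability one, for all large $k$ and all $t\in T_p$, fewer than $y$ indices are lost.

Let $n$ be in the block and take $t=\pi_pt_n$. If $e^t\xi_j\in A$ and $j$ is not lost, then $e^u\xi_j\in A$ for all $u\in[t,t+s]$. Taking $u=t_n$ gives (3.1). If $m(n)\le p$, then $\nu_n=O(p)=o(r)$, and we may take $n'=n$, by (3.1) and (2.3).

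Otherwise, stop the procedure after step $n$, or earlier if $m$ reaches $m(n)$. At least
$$\min\{m(n)-p,\ \tilde S_n(B\setminus A)-y\}$$
indices have been captured. The current interval lies to the right of $t_n$ and is longer than $1/n$. Since $N_i$ is non-decreasing, the numbers $\log(b/b_i)$, $i\ge n$, increase from $t_n$ to infinity by steps of at most $1/n$. Let $n'$ be the first $i$ for which $\log(b/b_i)$ lies in the interval.

The sum $S_{n'}(A)$ counts all the captured indices. It also counts all but $y$ of the indices counted by $\tilde S_n(A)$, and these two groups are disjoint. This proves (3.2).

Finally, (D) gives $c\log(n'/n)\le\log(b_n/b_{n'})\le s$. So $n'/n=1+O(s)$ and, by (2.1),
$$|\mu_{n'}-E[\tilde S_n(A)]|\le CN(s+\omega_A(s))\to0 .\qquad\square$$

Observe that $N_{n'}\sim N_n$, $r_{n'}\sim r_n$, and $\nu_n\le\nu_{n'}\le\nu_n+1$ for large $n$.

If $\omega(s)/s$ is bounded, then so is $\nu_n$. In every other case we have the following examples.

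PROPOSITION 3.3. *If $\omega(s)/s\to\infty$ as $s\to0$, then $B$ contains $\omega$-extremal sets of arbitrarily small positive measure.*

PROOF. The map $s\mapsto s/\omega(s)$ is continuous, non-decreasing, at least $2s$, and tends to $0$ at $0$. So we can choose $\delta_0=1$ and $\delta_{m+1}\le\delta_m/2$ with
$$\delta_{m+1}/\omega(\delta_{m+1})=\delta_m .$$
Since $\delta_{m(n)+1}\le1/n$, we have $\nu_n\le m(n)+1$. By (1.1), $\sum_m\omega(\delta_m)^\epsilon<\infty$ for each $\epsilon>0$.

Let $E_m\subset\mathbb R$ be the union of the open intervals of radius $\delta_{m+1}$ centered at the multiples of $\delta_m/3$. Set
$$A:=\Big\{x\in B\setminus\{0\}:\log|x|\in\bigcup_{m\ge m_0}E_m\Big\}.$$
Each open interval of length $\delta_m$ contains a closed interval of length $\delta_{m+1}$ which lies in $E_m$. So $F_m\subset\{0\}\cup\partial_{\delta_m}B$ for $m\ge m_0$, and condition (ii) holds.

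If $E\subset\mathbb R$ is periodic, with period at most $1$ and density $z$, then $\lambda\{x\in B:\log|x|\in E\}\le e^dz\lambda(B)$. Hence $\lambda(A)\le C\sum_{m\ge m_0}\omega(\delta_{m+1})$, which is small for large $m_0$.

If $x\in\partial_sA\setminus\partial_sB$, then $\log|x|$ lies in one of the intervals which form some $E_m$, within distance $s$ of its right endpoint. Therefore
$$\lambda(\partial_sA)\le Cs+C\sum_m\frac{\min(s,\delta_{m+1})}{\delta_m}.$$
The $m$-th term equals $\omega(\delta_{m+1})\min(1,s/\delta_{m+1})$. This is at most both $\omega(s)$ and $\omega(\delta_{m+1})$, and so at most $\omega(s)^\theta\omega(\delta_{m+1})^{1-\theta}$ for $0<\theta<1$. Condition (i) follows. $\square$

PROPOSITION 3.4. *Let $d=1$, $\tau>2$ and $0<\gamma\le1$. The set*
$$A_{\tau,\gamma}:=\{x\in B:|x-l/q|<\gamma q^{-\tau}\text{ for some integers }l\text{ and }q\ge1\}$$
*is $\omega$-extremal for $\omega(s)=s^{1-2/\tau}/2$.*

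PROOF. For each $q$, only $O(q)$ of the intervals meet $B$. So
$$\lambda(\partial_sA_{\tau,\gamma})\le Cs+C\sum_qq\min(s,q^{-\tau})=O(s^{1-2/\tau}).$$

Fix $\epsilon>0$ and let $\zeta:=\tau(1/2+3\epsilon)>1$. Take $\delta_0$ small and $\delta_{m+1}=\delta_m^\zeta$. Then $m(n)=L_n/\log\zeta+O(1)$, while $\nu_n=L_n/\log(\tau/2)+O(1)$. As $\epsilon$ is arbitrary, it remains to estimate $\lambda(F_m)$.

Write $\delta=\delta_m$ and $Q=\delta^{-1/2-2\epsilon}$. Let $\delta^\epsilon\le|x|<\rho e^{-\delta}$. By Dirichlet's theorem there are $l$ and $q\le Q$ with
$$|e^{\delta/2}x-l/q|\le1/(qQ).$$
The points $x$ for which this holds with some $q\le\delta^{-1/2}$ have measure $O(\delta^{-1/2}/Q)=O(\delta^{2\epsilon})$. For the other points the error is at most $\delta^{1+2\epsilon}$, so $l/q=e^ux$ with $u=\delta/2+O(\delta^{1+\epsilon})$.

Now $\delta_{m+1}=o(\delta)$ and $\delta_{m+1}=o(Q^{-\tau})$. So, for large $m$, the interval $[u,u+\delta_{m+1}]$ lies in $(0,\delta)$, and $e^{u'}x\in A_{\tau,\gamma}$ for all $u'$ in it. Hence $\lambda(F_m)=O(\delta_m^\epsilon)$. $\square$

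REMARK 3.5. Let $A$ be a set from Proposition 3.3 with $\lambda(A)<\lambda(B)$. By nested intervals, any finite subset of $B\setminus\{0\}$ is moved into $A$ by an open set of dilations arbitrarily close to the identity. So, for every $0<\delta<1$ and all large $n$,
$$\sup_{1-\delta\le u\le1}S_n(uA)=S_n(B)\quad\text{a.s.}$$
Thus condition (vi) of Theorem 4.1 and condition (c.5) of Theorems 5.3 and 5.4 in Arcones (1997) fail. For the same reason, the dilates of $A$ are not a Glivenko–Cantelli class for the uniform law on $B$, so they satisfy no VC or finite bracketing condition. The bad behavior of translates of functions which are not Riemann measurable was studied by Talagrand (1982).

## 4. The L.I.L. in the Gaussian range

In this range the Gaussian fluctuation and the effect of roughness add up.

THEOREM 4.1. *Assume (G).*

*(a) If $K\in\Lambda_\omega$ and $\sigma(K)>0$, then*
$$\limsup_{n\to\infty}\frac{|Z_n(K)|}{\sigma(K)r_n+\mathrm{osc}(K)\nu_n}\le1\quad\text{a.s.}$$

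*(b) If (D) holds and $A$ is $\omega$-extremal with $0<\lambda(A)<\lambda(B)$, then*
$$\limsup_{n\to\infty}\frac{Z_n(A)}{\sigma(A)r_n+\min\{\nu_n,\ f_0\lambda(B\setminus A)N_n\}}=1\quad\text{a.s.}$$

PROOF. Under (G), $L_n=o(r_n)$ and $r_n=o(N_n)$. Part (a) follows from Theorem 2.5, Proposition 2.3 and (2.3).

For (b), Proposition 2.3 gives $\tilde S_n(K)/N_n\to f_0\int K$ a.s. for each $K\in\Lambda_\omega$. Since $S_n(A)\le S_n(B)\le\tilde S_n(B)$, we have
$$Z_n(A)\le(1+o(1))f_0\lambda(B\setminus A)N_n .$$
Together with (a), this shows that the upper limit is at most $1$. On the other hand, Theorem 3.2 gives, for every large $n$,
$$Z_{n'}(A)\ge\tilde Z_n(A)+(1-\eta)\min\{\nu_n,\ f_0\lambda(B\setminus A)N_n\}-o(r_n).\tag{4.1}$$
Apply this along a subsequence on which $\tilde Z_n(A)/r_n\to\sigma(A)$. The denominators at $n$ and $n'$ are asymptotically equal, and $\eta$ is arbitrary. $\square$

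THEOREM 4.2. *Assume (G).*

*(a) If $\nu_n=o(r_n)$, then $Z_n(K)/r_n$ has limit set $[-\sigma(K),\sigma(K)]$ for every $K\in\Lambda_\omega$.*

*(b) If $\nu_n=o(N_n)$, then $S_n(K)/N_n\to f_0\int K$ a.s. for every $K\in\Lambda_\omega$.*

*Under (D), both conditions are also necessary: if one of them fails, its conclusion fails for the indicator of some open set.*

PROOF. Sufficiency follows from Theorem 2.5, Proposition 2.3 and (2.3).

If either condition fails, then $\nu_n$ is unbounded, so Proposition 3.3 applies. Suppose that $z:=\limsup\nu_n/r_n\in(0,\infty]$. Choose an $\omega$-extremal $A$ with $\lambda(A)<\lambda(B)$ and $2\sigma(A)<z$. Since $N_n/r_n\to\infty$, (4.1) and Proposition 2.3 give
$$\limsup_{n\to\infty} Z_n(A)/r_n\ge z-\sigma(A)>\sigma(A)\quad\text{a.s.}$$
If $\limsup\nu_n/N_n>0$, then (4.1) gives $\limsup Z_n(A)/N_n>0$ a.s. $\square$

Combining part (a) with (1.3), we obtain:

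COROLLARY 4.3. *Assume (G). If $K$ is a kernel with $\omega_K(s)=O(s^\beta)$ for some $\beta>0$, then $Z_n(K)/r_n$ has limit set $[-\sigma(K),\sigma(K)]$.*

REMARKS 4.4. The hypothesis of Corollary 4.3 holds if $\int|K(x+y)-K(x)|\,dx=O(|y|^\beta)$ with $0<\beta\le1$. Indeed, a mollification of $K$ at scale $s$ is within $O(s^\beta)$ of $K$ in $L_1$, and its gradient has $L_1$ norm $O(s^{\beta-1})$.

The power $s^\beta$ in the corollary cannot be replaced by any class $\Lambda_\omega$ with $\log\omega(s)/\log s\to0$. For such a modulus, a step of $\Phi$ lowers $\log w$ by $o(1)$, so $\nu_n/L_n\to\infty$. By Theorem 4.2, even consistency then fails for some kernel in the class, if (D) holds and $N_n/L_n$ increases slowly enough.

For example, let $\omega(s)=\exp(-(\log(e/s))^\gamma)$ with $0<\gamma<1$. Each iteration in (1.2) lowers $(\log(1/s))^{1-\gamma}$ by $1-\gamma+o(1)$, so $\nu_n\sim(\log n)^{1-\gamma}/(1-\gamma)$. Under (G) and (D), the L.I.L. holds for all of $\Lambda_\omega$ if and only if
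$$\frac{nb_n^d\log\log n}{(\log n)^{2(1-\gamma)}}\to\infty .$$
Strong consistency holds for all of $\Lambda_\omega$ if and only if $nb_n^d/(\log n)^{1-\gamma}\to\infty$.

## 5. The L.I.L. in the Poisson range

We use one more known fact (Arcones, 1997, Lemmas 5.1 and 5.2). Under (P), for every kernel $K$ and every real $u$,
$$\liminf_{n\to\infty}aL_n^{-1}\log\Pr\{S_n(K)>uN_n\}\ge-\inf_{v>u}I(v),\tag{5.1}$$
where $I$ is a convex function with $I(f_0\int K)=0$ and $\sup\{v:I(v)\le a\}=M(K,a)$.

THEOREM 5.1. *Assume (P). Let $0<\beta\le1$, and let $K$ be a kernel with $\omega_K(s)=O(s^{\beta'})$ for each $\beta'<\beta$. Put $\Delta:=a\kappa(\beta)\,\mathrm{osc}(K)$. With probability one, $S_n(K)/N_n$ is bounded and its limit points form an interval $J$ such that*
$$[-M(-K,a),\,M(K,a)]\subset J\subset[-M(-K,a)-\Delta,\ M(K,a)+\Delta].$$
*In particular, the classical law holds when $\beta=1$.*

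PROOF. Boundedness and the second inclusion follow from Theorem 2.5, Proposition 2.3 and (1.3), with $\omega(s)=s^\beta/2$.

Next we show that $J$ is an interval. Since $\log(b_n/b_{n+1})\le1/n$, Markov's inequality gives
$$\Pr\{|K(b_{n+1}^{-1}(x_0-X_1))-K(b_n^{-1}(x_0-X_1))|>N_n^{-1}\}\le Cn^{-1}N_n^2\omega_K(1/n)\le n^{-1-\beta/2}$$
for large $n$. The probability that this event occurs for at least $4/\beta$ of the first $n$ observations is at most $n^{-2}$. Together with (2.2), this gives $S_{n+1}(K)-S_n(K)=O(1)$ a.s. So the increments of the bounded sequence $S_n(K)/N_n$ tend to zero, and $J$ is an interval.

Finally, let $u<M(K,a)$. By convexity, $I(v)<a$ for some $v>u$. So (5.1) gives $\Pr\{S_n(K)>uN_n\}\ge(\log n)^{-\zeta}$ for some $\zeta<1$ and all large $n$. Let $n_i=(i!)^2$, and let $S_i'$ be the part of $S_{n_i}(K)$ with indices $n_{i-1}<j\le n_i$. The $S_i'$ are independent, and
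$$\Pr\{S_i'\ne S_{n_i}(K)\}\le Cn_{i-1}b_{n_i}^d=O(i^{-2}\log i).$$
Since $\sum_i(\log n_i)^{-\zeta}=\infty$, the two Borel–Cantelli lemmas give $\limsup S_n(K)/N_n\ge u$ a.s. Letting $u\nearrow M(K,a)$, and repeating the argument for $-K$, proves the first inclusion. $\square$

For extremal sets the upper limit can be computed exactly.

THEOREM 5.2. *Assume (P) and (D). Let $A\subset B$ be $\omega$-extremal, and suppose that $\nu_n/L_n\to\kappa\in[0,\infty]$. Then*
$$\limsup_{n\to\infty}\frac{S_n(A)}{N_n}=\sup_{\alpha\in\Gamma}\min\Big\{\int_A\alpha+a\kappa,\ \int_B\alpha\Big\}\quad\text{a.s.}\tag{5.2}$$
*If $\omega(s)=s^\beta/2$ with $0<\beta<1$, and $f_0\lambda(B\setminus A)\ge a\kappa(\beta)$, then $S_n(A)/N_n$ has limit set*
$$[-M(-I_A,a),\ M(I_A,a)+a\kappa(\beta)].\tag{5.3}$$

PROOF. By Proposition 2.3, $(\tilde S_n(A),\tilde S_n(B))/N_n$ has limit set $\{(\int_A\alpha,\int_B\alpha):\alpha\in\Gamma\}$. By Theorem 2.5 and $S_n(A)\le\tilde S_n(B)$, for all large $n$,
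$$S_n(A)\le\min\{\tilde S_n(A)+(1+\eta)\nu_n+\eta L_n,\ \tilde S_n(B)\}.$$
By (3.2) and $r_n=O(N_n)$, for all large $n$,
$$S_{n'}(A)\ge\min\{\tilde S_n(A)+(1-\eta)\nu_n,\ \tilde S_n(B)\}-o(N_n).$$
Since $\nu_n/N_n\to a\kappa$ and $N_{n'}\sim N_n$, letting $\eta\to0$ gives (5.2).

Replacing $\alpha$ by $f_0$ outside $A$ keeps it in $\Gamma$. So, if $f_0\lambda(B\setminus A)\ge a\kappa$, the right side of (5.2) equals $M(I_A,a)+a\kappa$. By (3.1) and Proposition 2.3, the lower limit of $S_n(A)/N_n$ is at least $-M(-I_A,a)$. Theorem 5.1 now gives (5.3). $\square$

REMARKS 5.3. By Proposition 3.3, the condition $f_0\lambda(B\setminus A)\ge a\kappa(\beta)$ can always be met by taking $B$ large. Hence the constant $\Delta$ in Theorem 5.1 is best possible for every $d$, $a$, $f_0$ and $\beta$.

Suppose that $\log\omega(s)/\log s\to0$. Then $\kappa=\infty$, and (5.2) equals $M(I_B,a)$ however small $\lambda(A)$ is. The set $A$ then has the same upper limit as the whole ball.

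At the other end, take $\omega(s)=s\log(e/s)/2$ in Proposition 3.3. Theorem 5.1 with $\beta=1$ shows that the classical Poisson law holds for some dense open subsets of $B$ of arbitrarily small measure. So neither Riemann integrability of the kernel nor condition (c.5) of Arcones (1997) is necessary for that law.

For an explicit example, let $d=1$, $b_n=\log\log n/(an)$ and $A=A_{\tau,\gamma}$. Take $\gamma$ small and $B$ large, so that $f_0\lambda(B\setminus A)\ge a/\log(\tau/2)$. Put $\mu:=f_0\lambda(A)$ and $[z_-,z_+]:=\{z\ge0:h(z)\le a/\mu\}$. By Jensen's inequality, the classical limit set would be $[\mu z_-,\mu z_+]$. By Proposition 3.4 and Theorem 5.2, the limit set of $S_n(A)/N_n$ is
$$\Big[\mu z_-,\ \mu z_++\frac a{\log(\tau/2)}\Big].$$
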